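\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Kraft's Fairness Bound for Blockchain Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit Kraft's betting game, in which one miner can bias a random event that benefits him and one user can bet against him with house edge $\epsilon$. Kraft showed that if withholding blocks is costly and the maximum bet is large enough, then an event of natural probability $p$ has a probability between $p$ and $(p+\epsilon)/(1+\epsilon)$ in every Nash equilibrium. His proof determines the best responses of both sides and then classifies the equilibria. We prove the full theorem without either step, by comparing the miner's strategy with a truncated copy of itself. Under the same condition on the maximum bet, the argument also gives the probability bound when withholding is free and, with an explicit error term, for the average of any play in which both sides have small regret.
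\end{abstract}

\section{Introduction}

Bitcoin \cite{bitcoin} showed how a network without a central operator can agree on a common history, and the same technology is now used to run games. Every node has to be able to replay such a game, so its random events are often derived from block hashes. But a miner sees the hash of his block before anybody else does. If he dislikes the outcome, he can withhold the block and try again.

Kraft \cite{kraft} analysed a remedy in which users bet against the miner, so that a biased miner loses money. His model has one miner, one user and one event of natural probability $p$ that benefits the miner. The main result, Theorem~15 of \cite{kraft}, assumes positive withholding costs and a large enough maximum bet. It states that in every Nash equilibrium, the miner forces the event with probability at most $\epsilon/(1+\epsilon)$, where $\epsilon$ is the house edge, and that the event occurs with a probability between $p$ and $(p+\epsilon)/(1+\epsilon)$.

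Here we give a direct proof. The miner can always cut his strategy back to the claimed range, and then no bet against him is profitable. Any bias above that range earns him rewards, but he pays for it twice: in withholding costs and in lost bets. Kraft's condition on the maximum bet says precisely that these two payments together exceed the rewards. Bias in the opposite direction earns him nothing in the first place.

Section~\ref{sec:earlier} discusses earlier work and Section~\ref{sec:game} defines the game. The proof is in Section~\ref{sec:analysis}. (For the main result, see Theorem~\ref{thm:main}.) It uses nothing beyond the definitions.

\section{Earlier Work}\label{sec:earlier}

\subsection{Betting against Dishonest Miners}

The manipulation of randomness by miners has been studied, among others, by Piasecki \cite{piasecki} and by Pierrot and Wesolowski \cite{pierrot}. Incentive-based ways to generate randomness include the protocols of \cite{chatterjee} and \cite{yakira}, whose games differ from the one considered here.

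The model, its notation and the theorem are taken from \cite{kraft}, which contains the only earlier proof that we know of. That proof first finds all best responses of the user (Lemma~3 and Corollary~4). It then reduces the miner's strategy set and finds his best responses to bets on the event (Lemma~5 to Proposition~8). Next, it excludes two of the six pure strategies (Lemma~10). Finally, it solves the game in three separate parameter regimes (Propositions~11, 13 and~14) and reads off the bound.

This route has the merit of listing all equilibria, but the theorem does not need such a list. The only step that we keep is the computation of the two break-even probabilities from Lemma~3, which we redo in \eqref{eq:U} below.

\subsection{Exact Penalties and Zero-Sum Games}

Our argument adapts two classical ideas. The first is exact penalisation, due to Eremin and Zangwill (see \cite{burke} and Proposition~2.4.3 of \cite{clarke}). There one shows that a steep enough penalty enforces a constraint, by comparing a point with a nearby feasible one. For us, the user's winnings are the penalty. The second idea is to add the incentive constraints of two players so that the payments between them cancel. This is standard for zero-sum games and for the strategically zero-sum games of Moulin and Vial \cite{moulin}, of which the betting game is an example. We do not invoke any theorem from these sources.

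\section{The Betting Game}\label{sec:game}

\subsection{Choices for the Miner and the User}

Let $D$ be an event that has probability $p\in(0,1)$ under honest mining. The miner receives a base reward $R_0$, and an additional $R_w>0$ if $D$ occurs. He can mine honestly, force $D$ at cost $C_d\ge0$, or force its complement at cost $C_n\ge0$. His mixed strategy $\omega=(\omega_d,\omega_n)$ gives the probabilities of the last two choices. The published block thus triggers $D$ with probability
\begin{equation}\label{eq:Pd}
P_d(\omega)=p+(1-p)\,\omega_d-p\,\omega_n .
\end{equation}

The user can abstain, bet $b_d>0$ on $D$, or bet $b_n>0$ on its complement. Her mixed strategy $\lambda=(\lambda_d,\lambda_n)$ gives the probabilities of the two bets. Both $\omega$ and $\lambda$ range over the pairs of non-negative numbers with sum at most one. A lost bet costs her the stake. A successful one wins the stake multiplied by
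\[
\beta_d=\frac{1-p}{p+\epsilon}\quad\text{or}\quad\beta_n=\frac{p}{1-p+\epsilon},
\]
respectively, where $\epsilon>0$ is the house edge.

\subsection{Payoff Functions}

With $P_d=P_d(\omega)$, the expected payoffs of the user and the miner are
\begin{align}
U(\omega,\lambda)&=\lambda_d b_d\bigl(\beta_dP_d-(1-P_d)\bigr)+\lambda_n b_n\bigl(\beta_n(1-P_d)-P_d\bigr),\notag\\
M(\omega,\lambda)&=R_0+R_wP_d-C_d\,\omega_d-C_n\,\omega_n-U(\omega,\lambda).\label{eq:M}
\end{align}
A pair $(\omega,\lambda)$ is a \emph{Nash equilibrium} if $\omega$ maximises $M(\cdot,\lambda)$ and $\lambda$ maximises $U(\omega,\cdot)$.

Let us abbreviate
\[
\theta=\frac{\epsilon}{1+\epsilon},\qquad
\overline P=\frac{p+\epsilon}{1+\epsilon}=p+(1-p)\,\theta .
\]
Since $1/(\beta_d+1)=\overline P$ and $\beta_n/(\beta_n+1)=p/(1+\epsilon)$, the user's payoff can be written as
\begin{equation}\label{eq:U}
U(\omega,\lambda)=\lambda_d b_d(\beta_d+1)\bigl(P_d-\overline P\bigr)
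+\lambda_n b_n(\beta_n+1)\Bigl(\frac{p}{1+\epsilon}-P_d\Bigr).
\end{equation}

\section{Game-Theoretic Analysis}\label{sec:analysis}

\subsection{The Bound for Nash Equilibria}

We can now prove the main result. For $C_d,C_n>0$, it contains Theorem~15 of \cite{kraft}.

\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:bet}
b_d(\beta_d+1)>R_w-\frac{C_d}{1-p}.
\end{equation}
Then every Nash equilibrium $(\omega,\lambda)$ satisfies
\[
p\le P_d(\omega)\le\frac{p+\epsilon}{1+\epsilon}.
\]
If $C_d,C_n>0$, then also $0\le\omega_d\le\epsilon/(1+\epsilon)$ and $\omega_n=0$.
\end{theorem}

\begin{proof}
Consider the truncated strategy $\omega'=(\min(\omega_d,\theta),\,0)$. It has $p\le P_d(\omega')\le\overline P$, so that $U(\omega',\lambda)\le0$ by \eqref{eq:U}. Compared with $\omega'$, the strategy $\omega$ has the extra bias and extra cost
\[
\delta=(1-p)(\omega_d-\omega_d')-p\,\omega_n,\qquad
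c=C_d(\omega_d-\omega_d')+C_n\,\omega_n\ge0 .
\]
The miner does not gain by switching to $\omega'$, so \eqref{eq:M} yields
\begin{equation}\label{eq:key}
U(\omega,\lambda)+c\le R_w\delta .
\end{equation}

Suppose that $\delta>0$. Then $\omega_d>\omega_d'$, which means $\omega_d'=\theta$ and $P_d(\omega)=\overline P+\delta$. The user could bet on $D$, so $U(\omega,\lambda)\ge b_d(\beta_d+1)\,\delta$ by \eqref{eq:U}. Also $c\ge C_d\,\delta/(1-p)$, because $\delta\le(1-p)(\omega_d-\omega_d')$. Inserting both into \eqref{eq:key} and dividing by $\delta$ contradicts \eqref{eq:bet}.

Hence $\delta\le0$. The user could also abstain, so $U(\omega,\lambda)\ge0$, and \eqref{eq:key} gives $0\le c\le R_w\delta\le0$. Thus $\delta=c=0$. From $\delta=0$ we get $P_d(\omega)=P_d(\omega')\in[p,\overline P]$. If $C_d,C_n>0$, then $c=0$ forces $\omega=\omega'$.
\end{proof}

In particular, $0\le P_d-p\le(1-p)\theta<\epsilon$. Note that $\beta_d$ grows when $\epsilon$ shrinks, so that \eqref{eq:bet} stays true for every smaller house edge. The equilibrium probability therefore tends to $p$ as $\epsilon\to0^+$, which is the last assertion of Kraft's theorem.

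Free withholding is of interest if random numbers come from agents who do not mine, as suggested in the conclusion of \cite{kraft}. The bound on $P_d$ covers this case, but the one on $\omega_d$ cannot. To see this, let $C_d=C_n=0$, assume \eqref{eq:bet} and take
\[
\omega=\bigl(\overline P,\,1-\overline P\bigr),\qquad
\lambda=\Bigl(\frac{R_w}{b_d(\beta_d+1)},\,0\Bigr).
\]
Then $M(\cdot,\lambda)$ is constant, and $\lambda$ is optimal by \eqref{eq:U} since $P_d(\omega)=\overline P$. So this is a Nash equilibrium with $\omega_d=\overline P>\theta$.

\subsection{The Bound for Approximately Optimal Play}

The proof above needed only three deviations: truncating, betting on $D$ and abstaining. It therefore carries over to agents who are just nearly optimal on average. This is the usual passage from small regret to approximate equilibrium in zero-sum games (compare \cite{freund}).

\begin{corollary}\label{cor:regret}
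Assume \eqref{eq:bet}, and let $\gamma>0$ be its left-hand side minus its right-hand side. Let $(\omega^t,\lambda^t)$, $t=1,\dots,T$, be strategy pairs with average regret at most $\eta\ge0$, i.e.
\[
\frac1T\sum_{t}\bigl(M(\tilde\omega,\lambda^t)-M(\omega^t,\lambda^t)\bigr)\le\eta,\qquad
\frac1T\sum_{t}\bigl(U(\omega^t,\tilde\lambda)-U(\omega^t,\lambda^t)\bigr)\le\eta
\]
for all strategies $\tilde\omega$ and $\tilde\lambda$. Then
\[
p-\frac{2\eta}{R_w}\le\frac1T\sum_t P_d(\omega^t)\le\frac{p+\epsilon}{1+\epsilon}+\frac{2\eta}{\gamma}.
\]
\end{corollary}

\begin{proof}
Let $\omega$ be the mean of the $\omega^t$ and $u$ the mean of the $U(\omega^t,\lambda^t)$. Define $\omega'$, $\delta$ and $c$ from $\omega$ as before. By \eqref{eq:M}, $M+U$ is an affine function of the miner's strategy alone. Since $U(\omega',\lambda^t)\le0$ for all $t$, the choice $\tilde\omega=\omega'$ gives
\[
u+c\le R_w\delta+\eta .
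\]
As $U$ is affine in the miner's strategy, we also have $u\ge U(\omega,\tilde\lambda)-\eta$ for every $\tilde\lambda$. Abstaining gives $u\ge-\eta$, and hence $R_w\delta\ge-2\eta$. If $\delta>0$, then as before $u\ge b_d(\beta_d+1)\delta-\eta$ and $c\ge C_d\,\delta/(1-p)$, so that $\gamma\delta\le2\eta$. The claim follows because the mean of the $P_d(\omega^t)$ is $P_d(\omega')+\delta$ and $P_d(\omega')\in[p,\overline P]$.
\end{proof}

\section{Conclusion}

Kraft's fairness bound follows from the single inequality \eqref{eq:key}, without computing any best response or equilibrium. The proof also explains the condition \eqref{eq:bet}. Each unit of bias above $\overline P$ earns the miner $R_w$, while it costs him at least $C_d/(1-p)$ in withheld blocks and $b_d(\beta_d+1)$ in bets.

All of our results concern one miner, one user and one event. The extensions to several agents and several events that are proposed in \cite{kraft} are not treated here. Since a complete list of equilibria is likely to be much harder to obtain for them, it would be interesting to see whether a suitable truncation can replace it there as well.

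\end{document}
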